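# Learning Bounded Tree-width Bayesian Networks using Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer programs for learning Bayesian networks of tree-width $k$ certify the width with an auxiliary directed graph. Each node has at most $k$ out-neighbors, these are pairwise adjacent, and the graph is acyclic. Only the last condition is global. We ask what the program computes if it forbids just the cycles of length at most $g$. For every $g\ge3$ the output has tree-width at most $2k$, and this is attained. The optimal score is inflated by a worst-case factor of $\exp((1+o(1))k/(2g))$ as $k$ and $g$ grow, regardless of the number of variables. A polynomial-time rounding recovers a network of tree-width $k$ within this factor. If even 3-cycles are allowed, the worst-case tree-width of the auxiliary graph lies between $28k/13-O(1)$ and $5k/2$. We also show that the program of Parviainen, Farahani and Lagergren, as published, can return a network of tree-width at least $2k-2$ when $k\ge4$, and we correct it.

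## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each variable. The cost of exact inference is governed by the *tree-width* of the graph. When a network is learned from data in order to be queried, it is therefore natural to maximize its score subject to a bound $k$ on the tree-width. This problem is NP-hard for every $k\ge2$ (Korhonen and Parviainen, 2013).

Parviainen et al. (2014) formulated the problem as an integer linear program (ILP). Their program builds an auxiliary directed graph that covers the moralized network. Polynomially many constraints make it a *semi-root graph*, in which the $k$ out-neighbors of each variable are pairwise adjacent and there are no directed 3-cycles. An exponential family of *subset constraints* is then added to exclude all longer cycles. Other exact formulations exclude cycles by maintaining a global elimination order (Berg et al., 2014; Nie et al., 2014).

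We ask how much this global acyclicity contributes. If only the cycles of length at most $g$ are excluded, how wide can the learned network be, and by how much can its score exceed the true optimum?

The two quantities behave very differently. For $k\ge2$ the worst-case width is exactly $2k$ for every $g\ge3$, so longer cycle constraints do not reduce it. The score does converge. Its worst-case inflation is $\exp(\Theta(k/g))$, and the constant in the exponent tends to $1/2$. Thus, for large $k$, accuracy $1+\varepsilon$ is reached when $g$ is about $k/(2\ln(1+\varepsilon))$, and no earlier. Subset constraints on sets of bounded size cannot replace the cycle constraints, since they leave the inflation exponential in $k$. The ban on 3-cycles has a role of its own: without it the width remains linear in $k$, but the bound $2k$ fails.

We know of no earlier bounds on the score of such relaxations. The underlying graphs have been studied as *1-perfectly orientable graphs* (Skrien, 1982; Bang-Jensen et al., 1993). Brešar et al. (2018) asked whether their tree-width is bounded in terms of their clique number, and Dallard et al. (2021) showed that it is. The best general bound in terms of $k$ that we can extract from this literature is $4k-1$. It follows from Theorem 3.8 of Dallard et al. (2024), because minimal separators have at most $2k$ nodes. For orientations without 3-cycles, Aboulker et al. (2022) gave a decomposition theorem, of which our Lemma 2 is a variant. Our rounding uses the shifting idea of Baker (1994).

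Section 2 fixes the notation and states the problem. We decompose semi-root graphs in Section 3 and round them in Section 4. Section 5 gives the matching lower bounds and examines the subset constraints. Section 6 treats 3-cycles, and Section 7 discusses what remains open.

## 2 PRELIMINARIES

### 2.1 Bayesian Networks

A network is a DAG $A$ on a node set $N$ in which each node $v$ has a parent set $A_v$ from a given collection $\mathcal F_v$. The set $\{v\}\cup A_v$ is the *family* of $v$. The *moralized graph* is obtained by making every family a clique, and its tree-width is the tree-width of $A$. The score is
$$f(A)=\sum_{v\in N}f(v,A_v).$$
We assume that $\emptyset\in\mathcal F_v$ and shift the local scores so that $f(v,\emptyset)=0$. Thus $f(A)$ is the gain over the empty network.

### 2.2 Tree-width

We use the following standard facts.

- **(T1)** A graph has tree-width at most $k$ if and only if it is a subgraph of a chordal graph whose cliques have at most $k+1$ nodes. A graph is chordal if and only if it has a perfect elimination order.
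- **(T2)** Tree-width is at least the minimum degree and does not increase under minors. Adding a node adjacent to all others raises it by one. Gluing two graphs along a clique preserves chordality and gives the larger of the two tree-widths. In a tree decomposition, every clique lies in a bag.
- **(T3)** A graph of tree-width at most $k$ on $n\ge k$ nodes has at most $kn-\binom{k+1}2$ edges. Equivalently, it has at least $\binom{n-k}2$ non-adjacent pairs.
- **(T4)** Every graph has a tree decomposition in which adjacent bags intersect in cliques and no bag induces a graph with a clique separator. It can be found in polynomial time (Tarjan, 1985). The empty set counts as a clique.

### 2.3 Problem Statement

Our directed graphs have no loops or 2-cycles. Adjacency, cliques, connectivity and, for auxiliary graphs, tree-width refer to the skeleton. We write $D^v$ for the set of out-neighbors of $v$ in $D$.

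For $g\ge2$, call $D$ a *$(k,g)$-graph* if every $D^v$ is a clique of at most $k$ nodes and $D$ has no directed cycle of length at most $g$. An acyclic $(k,g)$-graph has tree-width at most $k$ by (T1). If $g\ge3$, every clique is a transitive tournament and so has at most $k+1$ nodes.

Let $R$ be a set of $k$ extra nodes, called *roots*, and assume $|N|>k$. The program $P_g$ maximizes $f(A)$ over the pairs $(A,D)$ such that $A$ is a network, $D$ is a $(k,g)$-graph on $N\cup R$, and

1. every node of $N$ has exactly $k$ out-neighbors,
2. $R$ is a transitive tournament and no arc leaves $R$,
3. exactly $\binom{k+1}2$ arcs go from $N$ to $R$, and
4. every family of $A$ is a clique of $D$.

Every network of tree-width at most $k$ is feasible, with an acyclic $D$. For $g=3$ the graphs $D$ are exactly the semi-root graphs. The ILP of Parviainen et al. (2014) is $P_3$ together with their subset constraints (12). These allow a set $W$ with $|W|\ge k$ to span at most $k|W|-\binom{k+1}2$ arcs. We let $W$ range over the subsets of $N\cup R$, for a reason explained in Section 5.3.

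**Problem 1** *Determine the largest tree-width of a network returned by $P_g$. Determine also $\gamma(k,g)$, the supremum over all instances of the ratio between the optimum of $P_g$ and the best score of a network of tree-width at most $k$, when the latter is positive.*

## 3 DECOMPOSING SEMI-ROOT GRAPHS

For a connected node set $X$, let $\partial X$ be the set of its neighbors outside $X$. Let $\mathrm{In}(X)$ consist of the nodes of $\partial X$ that have an out-neighbor in $X$, and let $\mathrm{Out}(X)=\partial X\setminus\mathrm{In}(X)$. We begin with an observation that goes back to Bang-Jensen et al. (1993).

**Lemma 1** *In a $(k,2)$-graph, every connected set $X$ has a node $x$ with $\mathrm{Out}(X)\subseteq D^x$. In particular, $\mathrm{Out}(X)$ is a clique of at most $k$ nodes.*

*Proof.* On a shortest path in $X$, no inner node points to both of its neighbors on the path. Hence any two nodes of $X$ have a common descendant in $D[X]$, and some $x$ is reachable in $D[X]$ from all of $X$.

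Let $s\in\mathrm{Out}(X)$, so that $u\to s$ for some $u\in X$. If $u\to u'$ with $u'\in X$, then $u'$ is adjacent to $s$, and therefore $u'\to s$. Following a directed path to $x$ gives $x\to s$. □

In the rest of this section and in Section 4, let $g\ge3$. If $D^v\neq\emptyset$, let $\pi(v)$ be the first node of this transitive tournament. Following Parviainen et al. (2014), we call $v\to\pi(v)$ a *prime arc* and a cycle of such arcs a *prime cycle*. Clearly
$$D^v\setminus\{\pi(v)\}\subseteq D^{\pi(v)}.\tag{1}$$

We call a $(k,g)$-graph a *ring* if its nodes can be divided into a directed cycle $Z$ and a clique $K$ with two properties. Every node of $Z$ points to all of $K$. Also, if $u\to w$ with $u,w\in Z$, then every node on the path from $u$ to $w$ along $Z$, other than $w$, points to $w$.

**Lemma 2** *A $(k,g)$-graph without a clique separator is a tournament or a ring.*

*Proof.* Suppose that the graph is not a tournament. By (1), if $u\to w$, then the walk from $u$ along prime arcs consists of in-neighbors of $w$ until it reaches $w$. If it never reaches $w$, it continues forever.

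If there is no prime cycle, some node $w$ is not the head of a prime arc. Then $w$ has no in-neighbors, and $D^w$ is a clique separator. So there is a prime cycle $Z$. Let $K$ be the set of out-neighbors of $Z$ outside $Z$. By the previous paragraph, $Z\cup K$ induces a ring.

Suppose that $X$ is a component of the remaining graph. Then $\mathrm{In}(X)\subseteq K$, and each node of $K$ is adjacent to all other nodes of the ring. By Lemma 1, $\partial X$ is a clique. It cannot contain the directed cycle $Z$, so it is a clique separator. Hence no such $X$ exists. □

To *cut* a ring at $z\in Z$, list the nodes along $Z$ so that $z$ comes last, append $K$ in its transitive order, and delete all backward arcs.

**Lemma 3** *A cut ring is chordal.*

*Proof.* Let $u\to v$ and $u\to w$ be forward arcs, with $v$ listed before $w$. By the definition of a ring, $v\to w$, and this arc is forward. So the list is a perfect elimination order. □

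**Theorem 4** *For $g\ge3$, every $(k,g)$-graph has tree-width at most $2k$.*

*Proof.* By (T2), (T4) and Lemma 2, it suffices to consider a ring. Cut it at any node $z$. The result has tree-width at most $k$. Every deleted arc has its head in $D^z$, so we may restore these arcs by adding $D^z$ to every bag. □

## 4 ROUNDING

Next we turn a solution of $P_g$ into a network of tree-width $k$. Cutting every ring is not enough, because a cut may break a clique along which further rings are attached. The damage then spreads, and a family can lie below arbitrarily many rings. We arrange the cuts so that each node of a family is at risk only once.

Identify the cycle $Z$ of a ring with the integers modulo $p$. Let $E$ be a clique that meets $Z$, and let $u$ be its first node. Represent $E\cap Z$ by integers in $[u,u+p)$, and let $w$ be the largest. All arcs within $E\cap Z$ go from smaller to larger integers.

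We say that the cut at $z$ *splits* $E$ if a representative of $z$ lies in $[u,w)$. The cut then divides $E\cap Z$ into two *sides* and deletes the arcs between them. Each side together with $E\cap K$ remains a clique. A clique that is not split remains intact.

**Lemma 5** *For every clique $C$ of a ring there are nodes $z_1,\dots,z_g\in Z$ such that*

*(a) every clique is split by at most one of the cuts at $z_1,\dots,z_g$,*

*(b) $C$ is split by none of them, and*

*(c) a clique that meets $C\cap Z$ is split by none of the cuts at $z_2,\dots,z_{g-1}$.*

*Proof.* For an integer $a$, let $r(a)$ be the largest $b\in(a,a+p)$ with $a\to b$. We claim that
$$r^g(a)<a+p.\tag{2}$$
Otherwise the intervals $[r^{i-1}(a),r^i(a))$ for $1\le i\le g$ cover all residues. Every node in the $i$th interval points to $r^i(a)$. Hence each of the nodes $r(a),\dots,r^g(a)$ has an out-neighbor among these nodes. This gives a directed cycle of length at most $g$, a contradiction.

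Let $z_0$ be the first node of $C\cap Z$, or any node of $Z$ if this set is empty. Put $z_i=r^i(z_0)$. Call an integer a *cut point* if it is congruent to one of $z_1,\dots,z_g$. Consecutive cut points $z<z'$ satisfy $z'\ge r(z)$; for the pair $z_g$ and $z_1+p$ this follows from (2).

If the interval $[u,w)$ of a clique contains a cut point $z$, then $z\to w$, so $w\le r(z)$. Thus the interval contains no later cut point, which proves (a).

The set $C\cap Z$ lies in $[z_0,z_1]$. By (2), the cut point preceding $z_1$ is $z_g-p<z_0$. This proves (b). If $[u,w]$ meets $[z_0,z_1]$ and $[u,w)$ contains a cut point, then $[u,w)$ contains $z_1$ or $z_g-p$. Now (c) follows from (a). □

We are ready for the main step.

**Lemma 6** *Let $g\ge3$ and $q=1/(g-1)$. The skeleton of every $(k,g)$-graph has a random chordal subgraph $H$ such that each clique $F$ is a clique of $H$ with probability at least $(1-q)^{|F|/2}$.*

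*Proof.* Take the decomposition (T4) and root it arbitrarily. Let $C_i$ be the intersection of the bag $W_i$ with the bag above it, with $C_i=\emptyset$ at the root. Call the nodes of $C_i$ *old* in $W_i$ and the others *new*. Every node is new in exactly one bag.

By Lemma 2, each bag is a tournament or a ring. Leave the tournaments unchanged. For each ring independently, apply Lemma 5 with $C=C_i$ and choose one cut. The cuts at $z_1$ and $z_g$ have probability $q/2$ each, and the others have probability $q$ each. Also toss a fair coin for the ring. Let $G_i$ be the resulting chordal graph on $W_i$.

For a clique $E\subseteq W_i$, define $\sigma_i(E)$ as follows.

- If $E$ is not split, then $\sigma_i(E)=E$.
- If $E$ is split and meets $C_i\cap Z$, its old nodes in $Z$ lie on one side, by Lemma 5(b). Remove the other side.
- If $E$ is split and avoids $C_i\cap Z$, remove the side selected by the coin.

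In every case $\sigma_i(E)$ is a clique of $G_i$ and contains all old nodes of $E$. By Lemma 5, $E$ is split with probability at most $q$, and with probability at most $q/2$ if it meets $C_i\cap Z$. Hence any single node is removed with probability at most $q/2$. Since $1-q/2\ge\sqrt{1-q}$, every $S\subseteq E$ satisfies
$$\Pr[S\subseteq\sigma_i(E)]\ge(1-q)^{|S|/2}.\tag{3}$$

Now work downwards, starting with $C_i'=\emptyset$ at the root. Put
$$W_i'=(W_i\setminus C_i)\cup C_i',\qquad C_j'=\sigma_i(C_j)\cap W_i'$$
for each bag $W_j$ directly below $W_i$. Let $H$ be the union of the graphs $G_i[W_i']$. The set $C_j'$ is a clique of both $G_i$ and $G_j$, and it is exactly the part of $W_j'$ that occurs in earlier bags. So $H$ is built by gluing chordal graphs along cliques, and it is chordal.

Let $F$ be a clique. Number the bags on a path from the root to a bag containing $F$ as $W_1,\dots,W_t$. Put $E_i=C_{i+1}$ for $i<t$ and $E_t=F$. Let $F_i$ be the set of nodes of $F$ that are new in $W_i$. These sets partition $F$, and $F_i\subseteq E_h$ for all $h\ge i$.

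Suppose that $F_i\subseteq\sigma_i(E_i)$ for every $i$. Old nodes are never removed, so $F\subseteq W_t'$ and $\sigma_t(F)=F$. Thus $F$ is a clique of $H$. The $t$ events are independent, and multiplying the bounds (3) completes the proof. □

**Theorem 7** *Let $g\ge3$. From a feasible solution $(A,D)$ of $P_g$ one can compute in polynomial time a network $A'$ of tree-width at most $k$ with*
$$f(A')\ge\Big(1-\frac1{g-1}\Big)^{(k+1)/2}f(A).$$

*Proof.* First replace every parent set of negative score by $\emptyset$. Apply Lemma 6 to $D$. Let a node keep its parents if the events in the last paragraph of that proof hold for its family, and otherwise give it no parents.

The result is a DAG whose moralized graph lies in $H$. The cliques of $H$ have at most $k+1$ nodes, so the tree-width is at most $k$. Families also have at most $k+1$ nodes, so the inequality holds in expectation.

Each bag has polynomially many outcomes, and the probability of keeping a family is a product over bags. We can therefore fix the outcomes one at a time without decreasing the conditional expectation. □

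## 5 LOWER BOUNDS

### 5.1 Nesting Cycles

The rounding loses about a fraction $1/g$ of the score for every two nodes of a family. To show that this is necessary, we nest cycles so that each family takes one edge from each of about $k/2$ cycles.

A *$(j,\delta)$-gadget* is a $(j,g)$-graph in which every node has exactly $j$ out-neighbors, together with a non-empty set of *marked* edges. Every subgraph of tree-width at most $j$ must miss at least a fraction $\delta$ of the marked edges.

**Lemma 8** *Let $b\in\{0,1\}$, $d\ge1$ and $b+2d\le k$. If there is a $(k-b-2i,\delta)$-gadget for each $0\le i<d$, then $\gamma(k,g)\ge(1-\delta)^{-d}$.*

*Proof.* Start with a *base* $u_1,\dots,u_k,r_1,\dots,r_k$, where the $r_i$ are the roots. Each node points to the next $k$ nodes, as far as they exist. Exactly $\binom{k+1}2$ arcs enter $R$ from outside.

We define cliques called *chains*. The only chain of depth 0 is $\emptyset$ if $b=0$, and $\{u_1\}$ if $b=1$. For each chain $K$ of depth $i<d$, add a fresh copy of the $(k-|K|,\delta)$-gadget and let all its nodes point to all of $K$. For each marked edge $e$ of this copy, $K\cup e$ is a chain of depth $i+1$.

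Finally, add a *leaf* $x_K$ for each chain $K$ of depth $d$. If $u\to v$ is the last edge added to $K$, then $K$ lies in the $(k+1)$-clique $\{u\}\cup D^u$. Let $x_K$ point to $k$ nodes of this clique, including all of $K$.

Directed cycles occur only within copies of gadgets. So we obtain a $(k,g)$-graph satisfying conditions 1–3. Give $x_K$ the potential parent set $K$ with score 1, and allow no other non-empty parent sets. The program $P_g$ can then use all these parent sets at once.

Consider instead a network of tree-width at most $k$. Call a chain *alive* if it extends to a chain that the network uses as a parent set. Let $K$ be alive and of depth less than $d$. Let $J$ be the graph formed by the marked edges $e$ for which $K\cup e$ is alive. The moralized graph contains $J$ completely joined to the clique $K$. By (T2), $J$ has tree-width at most $k-|K|$.

Hence at most a fraction $1-\delta$ of the extensions of $K$ are alive. Chains of equal depth have equally many extensions, so at most a fraction $(1-\delta)^d$ of the leaves receive parents. □

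The simplest gadget is the *cycle power* on the integers modulo $gj+1$, in which each node points to the next $j$ nodes. It has no directed cycle of length at most $g$. Mark all its edges. By (T3), a subgraph of tree-width at most $j$ misses a fraction at least
$$\frac{\binom{j+1}2}{j(gj+1)}\ge\frac1{2g}.\tag{4}$$

This gadget also shows that Theorem 4 is tight for learned networks when $k\ge2$. Take $b=0$ and $d=1$ in the construction above. The moralized graph of the unique optimal network of $P_g$ contains a $2k$-regular cycle power, so its tree-width is $2k$.

### 5.2 An Asymptotically Optimal Gadget

The bound (4) is a factor two short of the loss in the rounding. The next gadget closes this gap.

**Lemma 9** *Let $m\ge2$, $j=2m-1$ and $\ell=\max\{g+1,18\}$. There is a $(j,\delta)$-gadget with $\delta=(1-\sqrt{12/\ell})/\ell$.*

*Proof.* Take ordered classes $V_1,\dots,V_\ell$ of $m$ nodes each, with indices modulo $\ell$. Fix any $t\ge m$. For each $i$, form a sequence consisting of $V_i$, then $t$ new *padding nodes*, then $V_{i+2}$. Every node of $V_i$ and every padding node of this sequence points to the next $m-1$ nodes of the sequence and to all of $V_{i+1}$.

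Each node has $j$ out-neighbors. They are pairwise adjacent, because any $m$ consecutive nodes of the sequence form a clique and $V_{i+1}$ is adjacent to the entire sequence.

Assign level $i$ to $V_i$ and level $i+1$ to the padding nodes that follow it. Each level is acyclic, and every arc stays on its level or enters the next one. So every directed cycle has length at least $\ell$.

Mark the $\ell m^2$ edges between consecutive classes. Let $J$ be a spanning subgraph of tree-width at most $j$ that misses $xm^2$ marked edges. We must show that $x\ge1-\sqrt{12/\ell}$, so assume $x<1$.

After rotating the indices, at most $6m^2/\ell$ marked edges are missing between consecutive classes among $V_1,\dots,V_7$. Label the nodes of each class by $1,\dots,m$ so that at most $xm$ missing marked edges join equal labels. A uniformly random labeling achieves this in expectation.

Divide the nodes with label $a$ into three sets. Let $X_a$ contain those in $V_3\cup V_4$, let $Y_a$ contain those in $V_5\cup V_6$, and let $Z_a$ contain the rest. Each missing edge disconnects at most one of these $3m$ sets, so $n'\ge3m-xm$ of them are connected in $J$. Contract each connected one and delete all other nodes.

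Every pair of these sets is joined by a marked edge in one of the six chosen links:

| Pair | $Z,Z$ | $Z,X$ | $X,X$ | $X,Y$ | $Y,Y$ | $Y,Z$ |
|---|---|---|---|---|---|---|
| Link | $V_1V_2$ | $V_2V_3$ | $V_3V_4$ | $V_4V_5$ | $V_5V_6$ | $V_6V_7$ |

Hence the resulting minor of $J$ has at most $6m^2/\ell$ non-adjacent pairs. By (T3) it has at least $\binom{n'-j}2\ge(1-x)^2m^2/2$ of them. Therefore $(1-x)^2\le12/\ell$. □

We can now answer the second part of Problem 1.

**Theorem 10** *For all $k\ge2$ and $g\ge3$,*
$$\Big(1+\frac1{2g-1}\Big)^{\lfloor k/2\rfloor}\le\gamma(k,g)\le\Big(1+\frac1{g-2}\Big)^{(k+1)/2}.$$
*Moreover, as $k$ and $g$ tend to infinity at any rates,*
$$\ln\gamma(k,g)=(1+o(1))\,\frac{k}{2g}.$$

*Proof.* The upper bound follows from Theorem 7, and it gives $\ln\gamma\le(k+1)/(2g-4)$. The first lower bound follows from (4) and Lemma 8 with $b=0$ and $d=\lfloor k/2\rfloor$.

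For $k\ge3$, choose $b$ so that $k-b$ is odd, and let $d=\lfloor(k-1)/2\rfloor$. All the required gadgets then have odd $j\ge3$. Lemmas 8 and 9 give
$$\ln\gamma(k,g)\ge\Big\lfloor\frac{k-1}2\Big\rfloor\,\frac{1-\sqrt{12/\ell}}{\ell},\qquad\ell=\max\{g+1,18\}.\tag{5}$$
This matches the upper bound asymptotically. □

### 5.3 Subset Constraints

One might hope that the subset constraints on small sets would do the work of the cycle constraints. They do not.

**Theorem 11** *For every $k\ge3$ and every $s$, the bound (5) still holds if the subset constraints for all $|W|\le s$ are added to $P_g$.*

*Proof.* Take $t=(s+1)m$ in each gadget. Suppose that the graph built for (5) has a violating set $W$ of at most $s$ nodes, and choose $W$ minimal. Then every node of $W$ has more than $k$ neighbors in $W$, so $W$ contains no leaf.

The base has tree-width at most $k$, so $W$ meets a copy of a gadget. Let $T$ be its intersection with a deepest such copy. This copy is attached to a chain of size $k-j$, where $j=2m-1$. Every node of $T$ therefore has more than $j$ neighbors in $T$.

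Each sequence has a run of $m$ consecutive padding nodes outside $W$. A padding node of $T$ closest to this run would have at most $(m-1)+m=j$ neighbors in $T$. So $T$ contains no padding nodes. Likewise $T$ meets every class, since a node next to a class that $T$ avoids has at most $j$ neighbors in $T$. Any three consecutive classes thus contain more than $2m$ nodes of $T$, and $|T|>2m\ell/3\ge12m$.

Degrees within $T$ are at most $3m-1$. So the number of edges in $W$ that touch $T$ is at most
$$|T|\Big(k-j+\frac{3m-1}2\Big)\le k|T|-6m(m-1).$$
The same degree bound shows that $h=|W\setminus T|\ge k-3m+2$.

The set $W\setminus T$ spans at most $kh-\binom{k+1}2+\binom{3m-1}2$ edges. For $h\ge k$ this follows from minimality. For $h<k$ it follows from the identity $\binom h2=kh-\binom{k+1}2+\binom{k-h+1}2$. Since $6m(m-1)\ge\binom{3m-1}2$ for $m\ge2$, the set $W$ is not violating. □

Parviainen et al. (2014) impose the subset constraints only for $W\subseteq N$. Their Lemma 2 shows that a prime cycle and its common out-neighbors span too many arcs. However, these out-neighbors may include roots, a case that their Lemma 4 overlooks. Letting $W$ range over the subsets of $N\cup R$ repairs the argument. The following example shows that a repair is needed for $k\ge4$; their experiments use $k=2$ and $k=3$.

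**Proposition 12** *For every $k\ge4$ there is an instance on which $P_3$, with the subset constraints for all $W\subseteq N$, returns a network of tree-width at least $2k-2$.*

*Proof.* Let $p=\binom{k+1}2$. Take $p$ cyclically ordered nodes, each pointing to the next $k-1$ nodes and to one fixed root. There is no 3-cycle, because $p>3(k-1)$. For each edge of this cycle power, add a leaf that has the edge as a potential parent set of score 1. Let the leaf point to $k$ consecutive nodes containing the edge. Conditions 1–4 hold when all these parent sets are used.

A minimal violating set $W\subseteq N$ contains no leaf. If every node of the cycle outside $W$ has an in-neighbor in $W$, then $W$ spans at most $(k-1)|W|-(p-|W|)=k|W|-p$ arcs. Otherwise $W$ avoids $k$ consecutive nodes, so $D[W]$ is acyclic and (T3) applies. Thus no subset constraint is violated. The moralized graph of the optimal network contains the $(2k-2)$-regular cycle power. □

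##  6 ALLOWING CYCLES OF LENGTH THREE

Finally, we drop acyclicity altogether. Prime arcs need not exist in a $(k,2)$-graph, so we use a recursion over minimal separators in the manner of Bouchitté and Todinca (2001).

Call a connected set $B$ a *block* if there is a connected set $C$, disjoint from and non-adjacent to $B$, with $\partial B\subseteq\partial C$. No node has out-neighbors in both $B$ and $C$. Hence $\mathrm{In}(B)\subseteq\mathrm{Out}(C)$. By Lemma 1, both $\mathrm{In}(B)$ and $\mathrm{Out}(B)$ are cliques of at most $k$ nodes.

**Lemma 13** *In a $(k,2)$-graph without a clique separator, every block $B$ has a non-empty subset $Q$ such that $|\partial B\cup Q|\le(5k+1)/2$ and every component of $B\setminus Q$ is a block.*

*Proof.* Since $\partial B$ is not a clique, some $x\in\mathrm{In}(B)$ has a non-neighbor in $P=\mathrm{Out}(B)$. Let $F=\{v\in B:P\subseteq D^v\}$. As in the proof of Lemma 1, no arc goes from $F$ to $B\setminus F$.

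Call a connected set $Y\subseteq B$ *full* if $\partial B\subseteq\partial Y$. For such a set, $P\subseteq\mathrm{Out}(Y)$. By Lemma 1, $Y$ meets $F$ and $x\notin\mathrm{Out}(Y)$. Thus the clique $Q_0=D^x\cap B$ meets every full set.

If $Q_0\subseteq F$, put $Q_1=Q_0$. Otherwise, let $X$ be the component of $B\setminus F$ containing $Q_0\setminus F$, and put $Q_1=\partial X\cap B$. Then $Q_1\subseteq F\cap\mathrm{Out}(X)$. A full set meets either $Q_0\cap F\subseteq Q_1$, or both $X$ and $F$. In either case, $Q_1$ is a clique of at most $k$ nodes in $F$ that meets every full set.

Let $Q\subseteq Q_1$ be minimal with this last property. It is non-empty because $B$ is full. Some node of $Q$ has at least $(|Q|-1)/2$ out-neighbors in $Q$, so $|P|+(|Q|-1)/2\le k$. Therefore
$$|\partial B\cup Q|\le k+|P|+|Q|\le2k+\frac{|Q|+1}2\le\frac{5k+1}2.$$

A component $B'$ of $B\setminus Q$ is not full, so some $s\in\partial B$ has no neighbor in it. By minimality, for each $q\in Q$ some full set meets $Q$ only in $q$. It contains the interior of a path from $s$ to $q$. This interior is empty or lies in a component of $B\setminus Q$ other than $B'$.

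The union of $C$, $s$ and all these interiors is connected and non-adjacent to $B'$. Every node of $\partial B'\subseteq\partial B\cup Q$ has a neighbor in it. So $B'$ is a block. □

**Theorem 14** *For $k\ge1$, every $(k,2)$-graph has tree-width at most $(5k-1)/2$. For $k\ge9$, some $(k,2)$-graph has tree-width at least $\lfloor(28k-5)/13\rfloor>2k$.*

*Proof.* For the upper bound we may assume that there is no clique separator. A tournament with out-degrees at most $k$ has at most $2k+1$ nodes, so assume that the graph is not complete.

Take a minimal separator $S$ of two non-adjacent nodes. Two components left by $S$ have neighborhood $S$. Hence all components are blocks and $|S|\le2k$. Use $S$ as the root bag. For each block $B$, attach the bag $\partial B\cup Q$ of Lemma 13 and recurse on the components of $B\setminus Q$. This gives the required tree decomposition.

For the lower bound, put $u=\lfloor(2k-5)/13\rfloor$, $e=2u+1$ and $j=k-3u-1$. Take the following pieces:

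- A cycle power $Z$ on $6j$ nodes, each pointing to the next $j$. Divide it into consecutive thirds $Z_1,Z_2,Z_3$.
- Three regular tournaments $E_1,E_2,E_3$ on $e$ nodes each.
- A tournament $U$ on $u$ nodes with out-degrees at most $\lfloor u/2\rfloor$.

Read indices modulo 3. Let $Z_i$ point to $E_i\cup U$. Let $E_i$ point to $E_{i+1}$ and to the first $j$ nodes of $Z_{i+1}$. Let $U$ point to $E_1\cup E_2\cup E_3$.

The out-degrees in $Z$ and in the $E_i$ equal $j+e+u=k$. Those in $U$ are at most $\lfloor u/2\rfloor+6u+3\le k$. Out-neighborhoods are cliques because of three facts:

- The nodes of $U$ are adjacent to all other nodes.
- The set $K=U\cup E_1\cup E_2\cup E_3$ is a clique.
- Each $E_i$ is completely joined to $Z_i$ and to the first $j$ nodes of $Z_{i+1}$.

Take an optimal tree decomposition in which no bag is contained in an adjacent one. Let $\Omega$ be a bag containing $K$, and suppose that $|\Omega\cap Z|<2j$. The cycle power is $2j$-connected (Harary, 1962), so $Z\setminus\Omega$ is connected. It therefore occurs in a single branch of the tree at $\Omega$.

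Every node has at least $2j$ neighbors in $Z$, and hence one in $Z\setminus\Omega$. So the first bag of that branch contains $\Omega$, a contradiction. The width is thus at least $|K|+2j-1=2k+u$. □

When $k\equiv9\pmod{13}$, all out-degrees in this example equal $k$. Adding a base and a leaf for each edge, as in Lemma 8, then makes $P_2$ return a network of at least this width.

## 7 DISCUSSION

We have shown that the local conditions defining semi-root graphs control tree-width up to a factor of exactly two. They control the optimal score up to a factor that is exponential in $k$ but independent of the number of variables. Excluding cycles up to length $g$ reduces that factor to $\exp((1+o(1))k/(2g))$.

Two constants remain undetermined. For fixed $g$ we do not know the exact base of the exponential. For semi-root graphs, Theorem 10 places it between $\sqrt{6/5}$ and $\sqrt2$. For $g=2$ we do not know where the worst-case ratio of tree-width to $k$ lies between $28/13$ and $5/2$.

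Our results concern integer solutions in the worst case, and we have not run experiments. They suggest a modification to a solver: separate short cycle inequalities, which requires only shortest-path computations, and apply Theorem 7 to intermediate integer solutions. Whether this speeds up learning on real data is a question for future work.
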